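# Simple Conic Models and the Best Order of Convergence: Minimization versus Equation Solving

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\tau(\nu)$ be the root greater than one of $t^\nu(t-1)=1$, so that $\tau(n)$ is the classical order of the secant method in $n$ variables. We construct a method that reuses the curvature scalars of simple conic models. On strongly convex $C^4$ functions, its R-order per evaluation of function and gradient is at least $\tau(n-1)$ for every $n$. The order exceeds $\tau(n-1)$ for $n\ge4$, and reaches $\tau(n-q)$ with $q\sim\sqrt{2n/\log_2 n}$. In contrast, no deterministic solver that samples a general system of $n$ equations can guarantee an order above $\tau(n-1)$, even for analytic systems and with unlimited memory. The gain is nearly the largest possible: for $n\ge14$, no deterministic first-order method can guarantee an order above $\tau(n-3\lceil\sqrt n\rceil-2)$ on analytic strongly convex functions. The results are asymptotic and assume exact arithmetic.

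**Keywords** Simple conic model · Secant method · Order of convergence · Lower bound

**Mathematics Subject Classification (2010)** 65K05 · 65H10 · 90C30 · 90C60

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is smooth and one evaluation returns both $f(x)$ and $g(x)=\nabla f(x)$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.

Most trust region and quasi-Newton methods for (1.1) learn curvature from differences of gradients. Davidon [4] introduced the conic model

$$f_k+\frac{g_k^Td}{1+h_k^Td}+\frac12\frac{d^TB_kd}{(1+h_k^Td)^2}, \tag{1.2}$$

whose horizon vector $h_k$ allows earlier function values to be interpolated too. Zhou and Zhang [14] took $B_k=\gamma_kI$ and fitted the scalar $\gamma_k$ to the last two iterates. Their simple conic trust region method is globally convergent, and it is superlinear if a Dennis–Moré condition happens to hold. On strictly convex quadratics its untruncated step is the Barzilai–Borwein step, which fails to be superlinear on an open set of problems whenever $n\ge4$ [8].

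The purpose of conic interpolation is to converge faster by using more information. In one variable it does so. Bjørstad and Nocedal [1] obtained order 2, against $1.618$ for the secant method. In several variables, Sorensen [12] and Di and Sun [6] proved superlinear convergence, which quadratic models also give.

To our knowledge, the highest order established for $n\ge2$ with one evaluation per iteration is still that of the $(n+1)$-point secant method. For $\nu\ge0$, define $\tau(\nu)>1$ by

$$\tau(\nu)^{\nu}\,(\tau(\nu)-1)=1. \tag{1.3}$$

This is a decreasing function, with $\tau(0)=2$. The secant method has order $\tau(n)$ if its steps remain uniformly linearly independent [9]. Schuller [11] obtained this order for certain quasi-Newton methods, and Jankowska [7] studied its optimality among methods using $n+1$ points. For one equation, Brent, Winograd and Wolfe [2] showed that unlimited memory cannot raise the order above 2.

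To compare arbitrary methods we count evaluations. A *method* is any deterministic rule that, from the answers at $x_0,\dots,x_{k-1}$, names the next point $x_k$ and an estimate $z_k$ of the solution $x^*$. It has *order at least $\rho$* on a problem if

$$\|z_k-x^*\|\le C\exp(-a\rho^k)\quad\text{for some } C,a>0 \text{ and all } k.$$

The *best order* of a class is the supremum of the orders that one method can guarantee on all its problems. For a system $F(x)=0$, with $F:R^n\to R^n$, one evaluation returns $F(x)$.

This paper proves that conic interpolation raises the order in every dimension, and nearly determines how far it can be raised.

- On strongly convex $C^4$ functions, the new method attains $\tau(n-1)$. For $n\ge4$ it attains a strictly higher order, and also the order $\tau(n-q)$ with $q=\lfloor\sqrt{2n/\log_2n}\rfloor-1$. No hypothesis on the iterates is needed.
- The best order is at most $\tau(n-1)$ for analytic systems of equations, and also for minimizing strongly convex functions that are only $C^3$.
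- For $n\ge14$, the best order for analytic strongly convex functions is at most $\tau(n-3\lceil\sqrt n\rceil-2)$.

Thus, measured against the secant method, the best equation solver saves at most one dimension. The best method for strongly convex $C^4$ minimization saves $n^{1/2+o(1)}$ dimensions.

The gain has a simple source. Fitted between an old point and the newest one, the scalar of [14] is accurate to second order in their distance. It therefore stays useful after the gradient difference at that point has become obsolete. About $q^2/2$ such scalars can replace the $q$ oldest secant equations.

Section 2 describes the method, and Section 3 treats its interpolation subproblem. Convergence is proved in Section 4 and the limits on the order in Section 5. Section 6 records what remains open.

## 2 New Algorithm

We first recall the simple conic scalar. For $y\ne x$, put

$$\delta=\|y-x\|,\quad u=\frac{y-x}{\delta},\quad S=\frac{f(y)-f(x)}{\delta},\quad a=g(x)^Tu,\quad a'=g(y)^Tu,\quad D=S^2-aa'.$$

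If $D\ge0$ and $a'>0$, define

$$\beta=\frac{S+\sqrt D}{a'},\qquad \gamma(x,y)=\frac{2\beta^2\sqrt D}{\delta}. \tag{2.1}$$

Since $a=\beta(S-\sqrt D)$, this is formula (2.12) of [14], with new point $x$ and old point $y$.

Choose an integer $1\le q\le n$, and set

$$p=n-q,\qquad N=p+\frac{q(q+1)}2 .$$

A number $\rho>1$ is *admissible* if

$$\rho-1\le\min\{\rho^{-p},\,2\rho^{-N}\}. \tag{2.2}$$

At iteration $k\ge N$, the preceding $N$ indices are divided into a recent group and an old group:

$$I_k=\{j: k-p\le j<k\},\qquad J_k=\{j:k-N\le j<k-p\}.$$

Let $u_j=(x_j-x_k)/\|x_j-x_k\|$. The matrix $B_k$ solves the linear least squares subproblem

$$\min_{B=B^T}\ E_k(B)=\sum_{j\in I_k}\left\|Bu_j-\frac{g_j-g_k}{\|x_j-x_k\|}\right\|^2+\sum_{j\in J_k}\bigl(u_j^TBu_j-\gamma(x_k,x_j)\bigr)^2 . \tag{2.3}$$

The first sum contains secant equations. The second contains weak secant equations in the sense of [5], with conic right-hand sides.

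To control the geometry, fix unit vectors $v_0,\dots,v_{N-1}$ and extend them by $v_{j+N}=v_j$. We call them *poised* if, for every $k\ge N$, the only symmetric solution of

$$Bv_j=0\quad(j\in I_k),\qquad v_j^TBv_j=0\quad(j\in J_k) \tag{2.4}$$

is $B=0$. Such vectors exist by Lemma 3.1 and do not depend on $f$. From now on, $\rho$ is admissible and the vectors are poised.

**Algorithm 1** (local phase)

*Step 0.* Given $y$ with $0<\|g(y)\|<1$, set

$$t=\|g(y)\|^{1/(2+\rho^N)},\qquad \Delta_j=t^{1+\rho^j}\quad(j\ge0),$$

and $z_0=\dots=z_N=y$. Evaluate at $x_j=y+\Delta_jv_j$ for $0\le j<N$. Set $k=N$.

*Step 1.* Evaluate at $x_k=z_k+\Delta_kv_k$.

*Step 2.* Solve (2.3). Report failure if its data are undefined, if its solution is not unique, or if $B_k$ is not positive definite.

*Step 3.* Set $d_k=-B_k^{-1}g_k$. Report failure if $\|d_k\|>2\Delta_k$ or $\|g_k\|>\sqrt{\Delta_k}$.

*Step 4.* Set $z_{k+1}=x_k+d_k$, increase $k$ by one, and go to Step 1.

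**Algorithm 2** (complete method)

*Step 0.* Choose $y_0\in R^n$ and set $i=0$.

*Step 1.* If $g(y_i)=0$, stop. If $\|g(y_i)\|<1$, run Algorithm 1 from $y_i$ for as long as it does not fail.

*Step 2.* Take the first $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which

$$f(y_i-\lambda g(y_i))\le f(y_i)-\tfrac12\lambda\|g(y_i)\|^2.$$

Set $y_{i+1}=y_i-\lambda g(y_i)$, increase $i$ by one, and go to Step 1.

**Remark 2.1** (1) After initialization, Algorithm 1 uses one evaluation per iteration. It needs no bounds on the derivatives of $f$. It keeps $N+1$ points and a matrix, so it does not retain the $O(n)$ storage of [14].

(2) The simple conic models enter only through their scalars. Each scalar is refitted against the newest point, which costs no evaluation.

(3) Prescribed difference directions appear in Polak's secant method [10]. Here they displace the iterate itself, so no separate probe is required. Returning to a saved point after failure is the watchdog idea of [3].

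## 3 Solution of the Interpolation Subproblem

We show that (2.3) is stable and that its conic data are accurate.

**Lemma 3.1** *Almost every $N$-tuple of unit vectors is poised. For each poised tuple there are $\theta\in(0,\frac14]$ and $K>0$ with the following property. If the data of (2.3) are defined and $\|u_j-v_j\|\le4\theta$ for $j\in I_k\cup J_k$, then (2.3) has a unique solution, and*

$$\|B_k-H\|\le K\sqrt{E_k(H)}\quad\text{for every symmetric } H. \tag{3.1}$$

*Proof* Let $\mathcal A_v$ be the linear map that sends a symmetric $B$ to the left-hand sides of (2.4). For fixed $k$, the determinant $\det(\mathcal A_v^*\mathcal A_v)$ is a polynomial in the vectors. Nonzero rescaling of the vectors does not affect whether it vanishes.

This polynomial is not identically zero. Assign the coordinate vectors $e_{q+1},\dots,e_n$ to $I_k$, and the vectors $e_a+e_b$, $1\le a\le b\le q$, to $J_k$. The first conditions in (2.4) confine $B$ to its leading $q\times q$ block. The second conditions make that block zero.

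By periodicity, only $N$ such polynomials occur. Their product is nonzero almost everywhere, which proves the first assertion.

For a poised tuple, the smallest singular value of $\mathcal A_u$ is bounded away from zero for $u$ near $v$, uniformly in $k$. The difference $B_k-H$ is the pseudoinverse of $\mathcal A_u$ applied to the residual of $H$. This gives (3.1). □

Call $x^*$ a *regular minimizer* if $g(x^*)=0$, the matrix $H=\nabla^2f(x^*)$ is positive definite, and $f$ has Lipschitz continuous third derivatives near $x^*$.

That function values improve a directional curvature estimate is known; see [1, 13]. We need the following form of this fact.

**Lemma 3.2** *Let $x^*$ be a regular minimizer. There are $\eta,C>0$ such that, if $0<\delta=\|y-x\|\le\eta$ and $\|x-x^*\|\le\eta\delta$, then $\gamma(x,y)$ is defined and*

$$|\gamma(x,y)-u^THu|\le C\bigl(\delta^2+\|x-x^*\|\bigr). \tag{3.2}$$

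*Proof* Put $b=u^T\nabla^2f(x)u$ and $c=\frac16\nabla^3f(x)[u,u,u]$. For small $\eta$, the number $b$ is bounded away from zero, $b$ and $c$ are bounded, and $|a|\le b\delta/2$. Taylor's theorem gives, uniformly,

$$S=a+\tfrac12b\delta+c\delta^2+O(\delta^3),\qquad a'=a+b\delta+3c\delta^2+O(\delta^3).$$

Hence $a'\ge b\delta/4>0$ and

$$D=\delta^2\left(\tfrac14b^2+c(b\delta-a)+O(\delta^2)\right)>0.$$

Taking the square root, we obtain

$$\frac{2\sqrt D}{\delta}=b+2c\delta-\frac{2ac}{b}+O(\delta^2),\qquad S+\sqrt D=a'\left(1-\frac{c\delta}{b}\right)+O(\delta^3).$$

Thus $\beta=1-c\delta/b+O(\delta^2)$. The terms $2c\delta$ cancel in (2.1), leaving

$$\gamma(x,y)=b-\frac{2ac}{b}+O(\delta^2).$$

Both $a$ and $b-u^THu$ are $O(\|x-x^*\|)$, so (3.2) follows. □

## 4 Convergence Analysis

The global result uses the following assumption.

**Assumption 4.1** The function $f$ is twice continuously differentiable on $R^n$, and $L(y_0)=\{x:f(x)\le f(y_0)\}$ is bounded.

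We begin with the local phase.

**Lemma 4.2** *Let $x^*$ be a regular minimizer. If $y\ne x^*$ is sufficiently close to $x^*$, then Algorithm 1 never fails, and*

$$\|z_j-x^*\|\le\theta\Delta_j\quad\text{for all } j. \tag{4.1}$$

*Proof* As $y\to x^*$, we have $t\to0$. Below, $C$ denotes constants independent of $t$ and $k$, and $t$ is taken sufficiently small.

Since $\|y-x^*\|\le C\|g(y)\|=Ct\Delta_N$, inequality (4.1) holds for $j\le N$. Suppose it holds for $j\le k$, where $k\ge N$. Then $\|x_j-x^*\|\le(1+\theta)\Delta_j$ for $j\le k$.

For $j<k$ we have $\Delta_k\le t^{\rho-1}\Delta_j$, so

$$\|x_j-x_k-\Delta_jv_j\|\le\theta\Delta_j+2\Delta_k\le2\theta\Delta_j.$$

Consequently,

$$\|u_j-v_j\|\le4\theta,\qquad \tfrac12\Delta_j\le\|x_j-x_k\|\le2\Delta_j,\qquad \|x_k-x^*\|\le4t^{\rho-1}\|x_j-x_k\|.$$

Lemmas 3.1 and 3.2 therefore apply.

Insert $H=\nabla^2f(x^*)$ in (2.3). For $j\in I_k$, the residual is $O(\Delta_j)$, because the Hessian is Lipschitz near $x^*$. For $j\in J_k$, it is $O(\Delta_j^2+\Delta_k)$ by (3.2). Hence

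$$\|B_k-H\|\le C\bigl(\Delta_{k-p}+\Delta_{k-N}^2\bigr). \tag{4.2}$$

In particular, $B_k$ is positive definite and $\|B_k^{-1}\|\le C$. Since $g_k=H(x_k-x^*)+O(\Delta_k^2)$,

$$\|x_k+d_k-x^*\|\le C\Delta_k\bigl(\Delta_{k-p}+\Delta_{k-N}^2\bigr). \tag{4.3}$$

Admissibility gives

$$\Delta_k\Delta_{k-p}=t^{2+\rho^k(1+\rho^{-p})}\le t\Delta_{k+1},\qquad \Delta_k\Delta_{k-N}^2=t^{3+\rho^k(1+2\rho^{-N})}\le t\Delta_{k+1}.$$

The right-hand side of (4.3) is thus at most $2Ct\Delta_{k+1}\le\theta\Delta_{k+1}$. Moreover,

$$\|d_k\|\le(1+\theta)\Delta_k+\theta\Delta_{k+1}\le2\Delta_k,\qquad \|g_k\|\le C\Delta_k\le\sqrt{\Delta_k}.$$

All tests are passed, and (4.1) holds for $j=k+1$. □

**Theorem 4.3** *Under Assumption 4.1, one of the following holds for Algorithm 2.*

(a) *It stops at a stationary point.*

(b) *Some local phase never fails, and the evaluation points converge to a stationary point with order at least $\rho$.*

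(c) *The sequence $\{y_i\}$ is infinite, $g(y_i)\to0$, and no accumulation point of $\{y_i\}$ is a regular minimizer.*

*Proof* The trial segments in Step 2 lie in a fixed compact convex set, on which $g$ has a Lipschitz constant $M$. That step therefore ends with $\lambda\ge\min\{1,1/(2M)\}$.

Suppose a local phase never fails. Then $\|z_{k+1}-z_k\|\le3\Delta_k$, and

$$\sum_{j\ge k}\Delta_j\le\frac{\Delta_k}{1-t^{\rho-1}}.$$

So $x_k$ tends to a point $\bar x$, with $\|x_k-\bar x\|=O(t^{\rho^k})$. The gradient test gives $g(\bar x)=0$. The finitely many earlier evaluations only shift the index, and (b) holds.

Otherwise, unless (a) holds, $\{y_i\}$ is infinite. The decrease in Step 2 gives $\sum_i\|g(y_i)\|^2<\infty$. If an accumulation point were a regular minimizer, Lemma 4.2 would provide a local phase that never fails. Thus (c) holds. □

**Theorem 4.4** *Let $f\in C^4(R^n)$ be strongly convex. From every starting point, Algorithm 2 stops at the minimizer or converges to it with order at least $\rho$. The following choices are admissible:*

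(i) *$q=1$ and $\rho=\tau(n-1)$, for every $n\ge1$;*

(ii) *$q=2$ and some $\rho>\tau(n-1)$, for every $n\ge4$;*

(iii) *$q=\lfloor\sqrt{2n/\log_2n}\rfloor-1$ and $\rho=\tau(n-q)$, for every $n\ge4$.*

*Proof* The level sets are bounded, and the only stationary point is a regular minimizer. This excludes alternative (c) of Theorem 4.3.

By (1.3) and (2.2), the number $\tau(n-q)$ is admissible exactly when

$$\tau(n-q)^{q(q+1)/2}\le2. \tag{4.4}$$

This proves (i).

For (ii), note that $\sigma=\tau(n-1)\le\tau(3)<\sqrt2$. Therefore

$$\sigma-1=\sigma^{1-n}<\min\{\sigma^{2-n},\,2\sigma^{-n-1}\}.$$

Both inequalities in (2.2) are strict for $q=2$, so a slightly larger number is admissible.

For (iii), we have $q\ge1$, $p=n-q\ge3$ and $\log_2n\ge2$. Hence

$$q(q+1)+\frac{2q}{\log_2n}\le(q+1)^2\le\frac{2n}{\log_2n},$$

which gives $q(q+1)/2\le p/\log_2n$. Also $p(p^{1/p}-1)\ge\ln p>1$, so $\tau(p)<p^{1/p}\le n^{1/p}$. These two bounds imply (4.4). □

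## 5 Limits on the Order of Convergence

We now consider arbitrary deterministic methods, with no restriction on memory, arithmetic or the location of evaluations. The number $\rho$ is no longer required to be admissible.

**Theorem 5.1** *In each case below, every method has a problem on which*

$$\|z_k-x^*\|\ge\tfrac14\exp(-A\rho^k)\quad\text{for some } A>0 \text{ and all } k\ge0. \tag{5.1}$$

(i) *The problem is a system $F(x)=0$ with $\|F'-I\|\le\frac12$. If $\rho>\tau(n-1)$, then $F$ can be real analytic. If $s\ge2$ is an integer and $\rho>\sum_{i=0}^{s-1}\rho^{-in}$, then $F$ can be $C^s$.*

(ii) *The problem is (1.1), with $\|\nabla^2f-I\|\le\frac12$ and with continuous bounded third derivatives. Here $\rho>\tau(n-1)$.*

(iii) *The problem is (1.1), with $f$ real analytic and $\|\nabla^2f-I\|\le\frac12$. Here $n\ge14$ and $\rho>\tau(n-3\lceil\sqrt n\rceil-2)$.*

As in the one-variable argument of [2], we move the solution without changing earlier answers. In (iii), only certain directions of motion are available. The next lemma keeps enough of them available at every stage. For a subspace $W\subset R^n$, let $\mathcal S(W)$ be the symmetric matrices with range in $W$, equipped with the Frobenius norm.

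**Lemma 5.2** *Let $n\ge14$ and $m=\lceil\sqrt n\rceil$. There is $\kappa\in(0,1]$, depending only on $n$, with the following property. Let $U\subset W\subset R^n$ have dimensions $m$ and $3m$, and let $\mathcal Q\subset\mathcal S(W)$ be a subspace of codimension at most $n$. Then some unit vector $u\in U$ is such that, for every $w$ within distance $\kappa$ of $u$ or $-u$, the map $Q\mapsto Qw$ on $\mathcal Q$ has at least $m+2$ singular values not smaller than $\kappa$.*

*Proof* Shrinking $\mathcal Q$, we may assume that its codimension is $n$. After a rotation, $U$ and $W$ are spanned by the first $m$ and $3m$ coordinate vectors.

The first $m$ columns of a matrix in $\mathcal S(W)$ contain $3m^2-m(m-1)/2$ independent entries. So the ranks of the maps $Q\mapsto Qe_i$ on $\mathcal Q$, for $1\le i\le m$, add up to at least

$$3m^2-\frac{m(m-1)}2-n\ \ge\ \frac{3m^2+m}2\ >\ m(m+1).$$

One of these maps has rank at least $m+2$.

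The largest of their $(m+2)$-th singular values is therefore a positive continuous function of $\mathcal Q$ on a compact Grassmannian. Choose $\kappa\le1$ so that this function is at least $2\kappa$. Replacing $\pm e_i$ by a vector within distance $\kappa$ changes each singular value by at most $\kappa$. □

*Proof of Theorem 5.1* Points and factors with negative indices are omitted throughout, unless they are explicitly defined.

**The common construction.** Fix $0<\epsilon\le1/12$, with $3\epsilon\le\kappa$ in case (iii). Put $r_k=\exp(-A\rho^k)$ for all integers $k$. Take $A$ so large that $r_0\le1/3$ and

$$2\sum_{j>k}r_j\le\epsilon r_k\quad(k\ge0).$$

Start from $F(x)=x$ in (i), and from $f(x)=\frac12\|x\|^2$ in (ii) and (iii). In the last two cases, write $F=\nabla f$. Let $F^{(k)}$ be the current map at the start of stage $k$, and let $x_k^*$ be its zero.

At stage $k$ the method names $x_k$ and $z_k$. We add a correction $\phi_k$ to $F$ in (i), or to $f$ in (ii) and (iii). We then answer at $x_k$ with the corrected problem.

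The size $|\phi_k|$ of a correction is its uniform $C^s$ norm in the finite smoothness case of (i), and its uniform $C^3$ norm in (ii). In the analytic cases, it is the supremum of its holomorphic extension on

$$\Sigma=\{x\in\mathbb C^n:\|\operatorname{Im}x\|<\pi/4\}.$$

We shall arrange three properties.

- **(C1)** The correction vanishes at $x_0,\dots,x_{k-1}$. In (ii) and (iii), its gradient vanishes there too.
- **(C2)** $F^{(k+1)}(x_k^*)=-b_k$, where $\|b_k\|\le r_k$ and $\|x_k^*+b_k-z_k\|\ge r_k/2$.
- **(C3)** $|\phi_k|\le\exp\bigl(C(k+1)^2-cA\rho^k\bigr)$, with $C,c>0$ independent of $k$ and $A$.

The sum of the bounds in (C3) tends to zero as $A\to\infty$. Using Cauchy's estimates in the analytic cases, we can thus ensure that every Jacobian is within $\epsilon$ of $I$ on $R^n$. Each $F^{(k)}$ then has a unique zero, by the contraction principle.

By (C2), $b_k=F^{(k+1)}(x_{k+1}^*)-F^{(k+1)}(x_k^*)$. Hence

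$$\|x_{k+1}^*-x_k^*\|\le2r_k,\qquad \|x_{k+1}^*-x_k^*-b_k\|\le2\epsilon r_k.$$

It follows that $\|x_k^*\|\le1$ and

$$\|x_l^*-x_k^*-b_k\|\le3\epsilon r_k\le r_k/4\quad(l>k). \tag{5.2}$$

These estimates are available inductively for the completed stages.

The corrections sum to a problem of the required smoothness, with solution $x^*=\lim x_k^*$. By (C1), this problem gives exactly the answers that the method received. Then (C2) and (5.2) imply (5.1). It remains to construct the corrections.

**The displacement in (i) and (ii).** Choose an affine function $\ell_k$ with unit gradient that vanishes at $x_j$ for $k-n<j\le k$. Consider the three points

$$x_k^*+\lambda r_k\nabla\ell_k,\qquad \lambda\in\{-1,0,1\}.$$

At most one has $|\ell_k|<r_k/2$, and at most one is at distance less than $r_k/2$ from $z_k$. Choose a remaining one and set $b_k=\lambda r_k\nabla\ell_k$. By (5.2),

$$\|x_j-x_k^*\|\ge|\ell_j(x_k^*)|\ge r_j/4\quad(j<k). \tag{5.3}$$

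Fix also a smooth function $\chi$ that equals one near the origin and vanishes outside the ball of radius $\frac12$.

**Case (i).** We use

$$\phi_k(x)=-\frac{P_k(x)}{P_k(x_k^*)}\,b_k$$

for a scalar function $P_k$. This gives (C2). For analytic systems, take

$$P_k(x)=\prod_{i\ge0}\tanh\ell_{k-1-in}(x).$$

It vanishes at all earlier points and has modulus at most one on $\Sigma$. Since $\tanh t\ge t/2$ on $[0,1]$, inequality (5.3) gives

$$|P_k(x_k^*)|\ge8^{-k}\exp\left(-\frac{A\rho^{k-1}}{1-\rho^{-n}}\right).$$

The condition $\rho>\tau(n-1)$ is equivalent to $\rho>1/(1-\rho^{-n})$. Hence (C3) holds.

For $C^s$ systems, put $R=r_{k-1-(s-1)n}/4$ and take

$$P_k(x)=\chi\left(\frac{x-x_k^*}{R}\right)\prod_{i=0}^{s-2}\tanh\frac{\ell_{k-1-in}(x)}{R}.$$

The product vanishes at the last $(s-1)n$ points. By (5.3), the cutoff vanishes at all older points. Furthermore,

$$|\phi_k|\le Cr_kR^{-s}\prod_{i=0}^{s-2}\frac{8R}{r_{k-1-in}}\le C'\frac{r_k}{\prod_{i=0}^{s-1}r_{k-1-in}}.$$

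The assumed inequality for $\rho$ gives (C3).

**Case (ii).** Put $R=r_{k-n}/4$. By (5.3), every earlier point at distance less than $R$ from $x_k^*$ has index greater than $k-n$. It therefore lies in

$$E=\{x:\ell_k(x)=\ell_{k-1}(x)=0\}.$$

If there is such a point, let $\bar x$ be the projection of $x_k^*$ onto $E$. Otherwise, let $\bar x=x_k^*-R\nabla\ell_k$. In both cases, $w=x_k^*-\bar x$ satisfies $r_{k-1}/4\le\|w\|\le R$.

A scaled reflection on $\operatorname{span}\{w,b_k\}$ gives a symmetric matrix $Q$, with range in that span, such that

$$Qw=b_k,\qquad \|Q\|\le\frac{4r_k}{r_{k-1}}.$$

Set

$$\phi_k(x)=-\tfrac12(x-\bar x)^TQ(x-\bar x)\,\chi\left(\frac{x-x_k^*}{R}\right).$$

Suppose an earlier point $x_j$ lies in the support. Then $x_j-\bar x$ is parallel to $E$, while $w$ and $b_k$ are normal to $E$. Thus $Q(x_j-\bar x)=0$, which proves (C1).

Also $\nabla\phi_k(x_k^*)=-b_k$, and

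$$|\phi_k|\le\frac{C\|Q\|}{R}\le\frac{C'r_k}{r_{k-1}r_{k-n}}.$$

Since $\rho>1+\rho^{1-n}$, properties (C2) and (C3) follow.

**Case (iii).** In this part put $m=\lceil\sqrt n\rceil$ and $p=n-3m$, so that $p\ge2$. At stage $k$ we construct a subspace $W_k$ satisfying

$$W_k\perp x_j-x_k^*\quad(k-p<j\le k), \tag{5.4}$$

and define

$$\mathcal Q_k=\{Q\in\mathcal S(W_k):(x_j-x_k^*)^TQ(x_j-x_k^*)=0\ \text{ for } k-2p<j\le k-p\}. \tag{5.5}$$

Write $w_k=(x_k^*-x_{k-1}^*)/r_{k-1}$. We maintain the following invariant at the start of stage $k$.

> There is a subspace $V_k\subset W_{k-1}$ of dimension $m+2$ such that every unit vector in $V_k$ equals $Qw_k$ for some $Q\in\mathcal Q_{k-1}$ with $\|Q\|\le1/\kappa$.

For $k=0$, choose $x_{-1}^*$ of norm $r_{-1}$, and put $W_{-1}=R^n$ and $\mathcal Q_{-1}=\mathcal S(R^n)$. Reflections show that any $V_0$ of dimension $m+2$ will do.

Once $x_k$ and $z_k$ are named, choose an $m$-dimensional subspace $U_k\subset V_k$ orthogonal to $w_k$ and to $x_k-x_k^*$. By (5.4) at stage $k-1$, this subspace is orthogonal to all the vectors in (5.4) at stage $k$. There are at most $p$ of them. We can therefore extend $U_k$ to a $3m$-dimensional subspace $W_k$ satisfying (5.4).

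Apply Lemma 5.2 to $U_k$, $W_k$ and $\mathcal Q_k$, and call the resulting unit vector $u_k$. Choose its sign so that $b_k=r_ku_k$ satisfies $\|x_k^*+b_k-z_k\|\ge r_k$. Define

$$\ell_k(x)=u_k^T(x-x_k^*).$$

This function vanishes at $x_j$ for $k-p<j\le k$. For earlier stages, (5.2) gives

$$\ell_j(x_k^*)\ge r_j/2\quad(j<k). \tag{5.6}$$

By the invariant, some $Q\in\mathcal Q_{k-1}$ satisfies $Qw_k=u_k$ and $\|Q\|\le1/\kappa$. Set

$$P_k(x)=\exp(-x^Tx)\,\ell_{k-1-p}(x)\prod_{i\ge2}\ell_{k-1-ip}(x)^2,$$

$$\phi_k(x)=-\frac{r_k}{2r_{k-1}}\,(x-x_{k-1}^*)^TQ(x-x_{k-1}^*)\,\frac{P_k(x)}{P_k(x_k^*)}.$$

To check (C1), divide the earlier points into three groups.

- At the last $p$ points, the quadratic factor and its gradient vanish by (5.4).
- At the preceding $p$ points, the quadratic factor vanishes by (5.5), and $\ell_{k-1-p}$ vanishes too.
- At every older point, one of the squared factors vanishes.

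In each group, $\phi_k$ and its gradient are zero.

For (C2), the quadratic factor is zero at $x_k^*$, because $w_k^TQw_k=w_k^Tu_k=0$. Hence

$$\nabla\phi_k(x_k^*)=-r_kQw_k=-b_k.$$

For (C3), put $\xi=\rho^{-p}$. The function $P_k$ has at most $k$ affine factors, counted with multiplicity. By (5.6),

$$P_k(x_k^*)\ge 2^{-k}\exp\left(-1-A\rho^{k-1}\,\xi\,\frac{1+\xi}{1-\xi}\right).$$

The hypothesis $\rho>\tau(p-2)$ means that $\xi<(\rho-1)/\rho^2$. Consequently,

$$\frac{1+\xi}{1-\xi}<\frac{\rho^2+\rho-1}{\rho^2-\rho+1}\le\rho^2,$$

where the last inequality is equivalent to $(\rho-1)(\rho^3-1)\ge0$. Thus $\xi(1+\xi)/(1-\xi)<\rho-1$, and for some $c>0$,

$$\frac{r_k}{r_{k-1}P_k(x_k^*)}\le2^k\exp(1-cA\rho^k).$$

On $\Sigma$, with $t=\|\operatorname{Re}x\|$, the other factors of $\phi_k$ have modulus at most

$$\kappa^{-1}(t+2)^{k+2}\exp(1-t^2)\le\exp\bigl(C(k+1)^2\bigr).$$

This proves (C3).

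Finally, (5.2) gives $\|w_{k+1}-u_k\|\le3\epsilon\le\kappa$. By Lemma 5.2, the map $Q\mapsto Qw_{k+1}$ on $\mathcal Q_k$ has $m+2$ singular values not smaller than $\kappa$. Let $V_{k+1}$ be the span of the corresponding left singular vectors. This restores the invariant and completes the proof. □

Combining Theorems 4.4 and 5.1 gives the comparison. Systems are understood to satisfy $\|F'-I\|\le\frac12$.

**Corollary 5.3** *Let $\omega_n$ be the best order for minimizing strongly convex functions in one of the classes $C^s$, $4\le s\le\infty$, or in the real analytic class.*

(i) *For every $n\ge1$, $\omega_n$ exceeds the best order for $C^r$ systems of $n$ equations, for every finite $r\ge2$.*

(ii) *For $n\ge4$, $\omega_n$ exceeds the best order for analytic systems, and also the best order for strongly convex $C^3$ minimization.*

(iii) *For $n\ge14$,*

$$\tau\left(n+1-\left\lfloor\sqrt{2n/\log_2n}\right\rfloor\right)\ \le\ \omega_n\ \le\ \tau\left(n-3\lceil\sqrt n\rceil-2\right).$$

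*Proof* At $\rho=\tau(n-1)$, the series $\sum_{i\ge0}\rho^{-in}$ equals $\rho$. Each finite smoothness condition in Theorem 5.1(i) therefore holds for some $\rho<\tau(n-1)$. Together with Theorem 4.4(i), this proves (i). Part (ii) follows from Theorem 4.4(ii) and Theorem 5.1(i), (ii). Part (iii) follows from part (iii) of both theorems. □

Table 1 gives rounded values computed from (1.3) and (2.2). They are not experimental results.

**Table 1** Orders per evaluation

| $n$ | Secant order $\tau(n)$ | Limit for analytic systems $\tau(n-1)$ | Algorithm 2 | $q$ |
|---|---|---|---|---|
| 2 | 1.466 | 1.618 | 1.618 | 1 |
| 4 | 1.325 | 1.380 | 1.388 | 2 |
| 8 | 1.213 | 1.232 | 1.255 | 2 |

## 6 Conclusions

Old simple conic scalars can replace the least accurate secant equations. For strongly convex $C^4$ functions, this raises the order above the secant order in every dimension. For $n\ge4$ it also passes the limit that binds every deterministic solver for general analytic systems. The number of dimensions saved is within a factor $O(\sqrt{\log n})$ of the best possible. As a fraction of $n$, the saving tends to zero for every deterministic first-order method.

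Two questions remain open. The first is to close the logarithmic gap in Corollary 5.3(iii). The second is whether function values are indispensable for the gain. Theorem 5.1 shows that both the minimization structure and smoothness beyond $C^3$ are needed to pass $\tau(n-1)$. It does not exclude a method that uses gradients alone and exploits the symmetry of higher derivatives.
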